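Claude

*Autonomous unpublished manuscript*

# PARALLEL ASYNCHRONOUS BLOSSOM METHODS FOR THE WEIGHTED MATCHING PROBLEM

### Abstract

Bertsekas and Castañon showed that iterations of the Hungarian method can be run in parallel on outdated copies of the assignment and the prices, and merged afterwards. We extend their theorem to maximum weight perfect matching in general graphs. The test for accepting an augmentation is unchanged, and the merge takes linear time in the number of nodes: each node keeps the price that has traveled farther. We require that the price of an unmatched node never fall below its initial value by more than half the distance to the nearest other unmatched node. The fraction one half cannot be increased. We also show that if augmentations join only mutually nearest nodes, with ties broken by node number, and each pair of nodes is entrusted to one processor, then no augmentation is ever rejected and no master copy is needed.

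## 1. INTRODUCTION

We consider the problem of pairing off the $n$ nodes of a graph along its edges so that the total benefit of the chosen edges is largest, assuming that such a pairing exists. For bipartite graphs this is the assignment problem, which is solved by the Hungarian method [Kuh55]. For general graphs it is solved by Edmonds' blossom method [Edm65a], [Edm65b]. Both methods alternate between adjusting node prices and augmenting a matching. The blossom method also maintains a nested family of odd sets with dual variables of their own.

Balas, Miller, Pekny, and Toth [BMP91] found that disjoint augmenting paths, computed by independent Hungarian iterations from common data, can be applied together if each object receives the largest of its proposed prices. Bertsekas and Castañon [BeC93a] proved that the iterations need not use common data. An iteration based on an arbitrarily old copy can be accepted whenever its path is still augmenting, and is discarded otherwise. They extended this theorem to minimum cost flow in [BeC93b].

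We know of no corresponding theorem for general graphs. The serial codes of [CoR99] and [Kol09] adjust several disjoint trees within one current dual solution. The asynchronous algorithm of Peterson and Karalekas [PeK22] locks the trees involved in each elementary operation, rechecks the operation, and aborts it if necessary. Wu and Zhong [WuZ23] solve separate parts of a decoding graph in parallel and then resume the blossom method on their union. There are two obstacles to merging whole iterations as in [BeC93a]. Disjoint shortest augmenting paths may together produce a matching that is not optimal. In addition, overlapping searches create and expand blossoms, and a price may rise and then fall within one search, so that taking maxima no longer works.

In this paper we overcome both obstacles. For the first, we allow each unmatched node to cover only a fixed share of its distance to the other unmatched nodes. For the second, we record the total distance that each price has traveled, and keep the version that has traveled farther. Our main result is that every accepted merge produces exactly a state that an iteration with current information could have produced. With suitable shares in a bipartite graph, we recover the theorem of [BeC93a].

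We then obtain a stronger conclusion than [BeC93a], even for the assignment problem, by restricting augmentations to mutually nearest nodes. Such an augmentation can be rejected only if the same two nodes have already been joined. This leads to an algorithm without a master copy or an acceptance test. Chopra et al. [CNR17] also dispense with a coordinator for the assignment problem, but their processors cooperate on a single sequence of price changes. On the other hand, they distribute the problem data, whereas each of our processors has access to all of it.

Several of our tools come from earlier work. Ceiling prices are adapted from [BeC93a]. Recovering blossoms from node prices by thresholding is an idea found in [CGS15]. Mutually nearest pairs and nearest neighbor chains are standard in clustering [Mur83], and the analogous rule for single edges gives approximate matchings [Pre99]. Reconciling replicas by an order-independent merge is the principle of [SPB11].

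Section 2 describes the algorithm and Section 3 proves its validity. Section 4 treats implementations based on mutually nearest nodes. As in [BeC93a], every copy is assumed to be a consistent snapshot. We prove no bound on speedup and report no experiments.

## 2. THE PARALLEL ASYNCHRONOUS ALGORITHM

We are given a simple graph with nodes $1,\ldots,n$, with $m$ edges, and with a real benefit $a_{uv}$ on each edge. We assume that it has a perfect matching, and we seek one of maximum benefit. For an edge set $N$, we write $a(N)$ for its benefit and $N[B]$ for its edges with both ends in the node set $B$. Symmetric difference is denoted by $\oplus$.

Let $M$ be a matching. A node is *free* if $M$ does not cover it. An *alternating path* is a simple path whose edges are alternately outside and inside $M$. It is *augmenting* if it joins two distinct free nodes. It is *even* if it starts at a free node and has an even number of edges, possibly zero. Its *gain* is $g(P)=a(P\setminus M)-a(P\cap M)$.

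A matching $M$ and a price vector $p$ satisfy *complementary slackness* (CS) if there is a laminar family of odd node sets of size at least three, called *blossoms*, and there are numbers $z_B>0$, with the following properties. Define the reduced costs

$$r_{uv}=p_u+p_v+\sum_{B\supseteq\{u,v\}}z_B-a_{uv},\tag{1}$$

and call an edge *tight* if its reduced cost is zero. We require:

(a) All reduced costs are nonnegative, and the edges of $M$ are tight.

(b) $|M[B]|=(|B|-1)/2$ for each blossom $B$.

(c) The tight edges inside each blossom $B$ form a factor-critical graph when the maximal blossoms properly contained in $B$ are contracted. (A graph is factor-critical if deleting any one node leaves a graph with a perfect matching.)

These are the usual invariants of the blossom method. They hold, with no blossoms, for the empty matching and sufficiently large prices.

The prices determine the blossoms and $z$. Indeed, let $Z_B=\sum_{B'\supseteq B}z_{B'}$, and for $t>0$ consider the edges with $a_{uv}-p_u-p_v\ge t$. By (a), each lies inside a blossom with $Z_B\ge t$. By (c), each such blossom is connected by these edges. Hence the nontrivial components formed by these edges are the maximal blossoms with $Z_B\ge t$. It therefore suffices to store $p$.

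Summing Eq. (1) over an arbitrary edge set $N$ and over $M$, we obtain

$$a(N)-a(M)\le\sum_v\big(\deg_N v-\deg_M v\big)p_v+\sum_B z_B\Big(|N[B]|-\frac{|B|-1}{2}\Big).\tag{2}$$

If $N$ is a matching, the last sum is nonpositive. Thus $M$ has maximum benefit among the matchings that cover the same nodes, and it is optimal if it is perfect. Moreover,

$$g(P)\le p_u+p_w,\qquad g(Q)\le p_u-p_v,\tag{3}$$

for every augmenting path $P$ from $u$ to $w$ and every even path $Q$ from $u$ to $v$. We call $P$ a *tight path* if $g(P)=p_u+p_w$. Equality forces $M\oplus P$ to satisfy (a) and (b), so *augmentation* along a tight path, which replaces $M$ by $M\oplus P$, preserves CS.

We next recall the price change of the blossom method. The *cells* are the maximal blossoms and the single nodes that lie in no blossom. The *base* of a blossom or cell is its unique node not matched inside it. The *cell graph* $H$ is obtained by keeping the tight edges and contracting the cells.

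A *Hungarian forest* consists of disjoint *inner* and *outer* sets, joined into trees by tight edges. An inner set is a cell. An outer set is a union of cells that induces a factor-critical subgraph of $H$ and has all but one of its nodes matched inside it. The top of each tree is an outer set containing a free node, its *root*. The children of an outer set are inner. Each inner set has one child, an outer set joined to it by an edge of $M$. Finally, every tight edge leaving an outer set must enter an inner set. Nodes in these sets are *labeled*, as inner or outer. The two ends of an edge of $M$ are both labeled or both unlabeled.

A *step* of size $\gamma>0$ lowers the outer prices and raises the inner prices by $\gamma$. It adds $2\gamma$ to $z$ for each nonsingleton outer set, which becomes a blossom if it was not one. It subtracts $2\gamma$ for each nonsingleton inner set, which ceases to be a blossom if its value reaches zero. Any size that keeps $r$ and $z$ nonnegative is allowed. Steps preserve CS. We use three standard facts about them [Edm65a], [Edm65b]; see also [LoP86], [Gab18].

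(F1) If $v$ is outer in the tree with root $u$, there is an even path $Q$ from $u$ to $v$ through labeled nodes, with $g(Q)=p_u-p_v$ both before and after the step.

(F2) An augmenting path of $H$ extends to a tight path between the free nodes of its end cells.

(F3) Finitely many steps with a given free node $u$ as the only root will lower $p_u$ by any prescribed amount, unless a tight path with end $u$ appears earlier.

A *run* from $(M,p)$ is a finite, possibly empty, sequence of steps. Its *target* is the vector of final prices of the free nodes. Call a vector $x$ on the free nodes *attainable* if $x_u\le p_u$ for all free $u$, and $x_u+x_w\ge g(P)$ for every augmenting path $P$ from $u$ to $w$. Free nodes are never inner, so by Eq. (3) every target is attainable. Conversely, if $x$ is attainable, any run with target at least $x$ can be continued to one with target $x$. We simply apply (F3) to one node at a time, noting that no tight path can end at $u$ while its price exceeds $x_u$.

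We now introduce the restriction on iterations. Fix a starting pair $(M(1),p(1))$ satisfying CS, and *shares* $\theta_v\ge0$ such that $\theta_u+\theta_v=1$ on every edge. The choice $\theta_v=1/2$ is available in every graph. An augmenting path has an odd number of edges, so the shares of its ends also sum to one. The *length* of an augmenting path $P$ from $u$ to $w$ is

$$\ell(P)=p_u(1)+p_w(1)-g(P).\tag{4}$$

Its gain and length are the same for all matchings for which it is augmenting. The *distance* $d_u(M)$ of a free node $u$ is the least length of an augmenting path with end $u$. Such a path exists because the graph has a perfect matching. The *floor* of $u$ is

$$f_u(M)=p_u(1)-\theta_u d_u(M).\tag{5}$$

For every augmenting path $P$ from $u$ to $w$ we have

$$f_u(M)+f_w(M)\ge g(P),\tag{6}$$

with equality if and only if $P$ is shortest at each end that has a positive share.

With each node we keep a *travel* $q_v$, initially zero, which increases by $\gamma$ whenever $v$ is labeled in a step of size $\gamma$. We write $y_v=(p_v,q_v)$ and call $(M,y)$ a *state*. A state is *regular* if it satisfies CS and no free node is priced below its floor. The starting state is regular, since its lengths are nonnegative by Eq. (3).

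A run is *admissible* if its target is at least $f(M)$. A *generic iteration* on a regular state is an admissible run followed by augmentation along a tight path. One exists whenever $M$ is not perfect. Take a path that is shortest at both ends, for example a shortest augmenting path overall, and lower its ends to their floors. By Eq. (6), this target is attainable and the path becomes tight.

We define the *merge* of two vectors by

$$(y\vee\hat y)_v=\begin{cases}\hat y_v&\text{if }\hat q_v>q_v,\\ y_v&\text{otherwise.}\end{cases}\tag{7}$$

We call $y$ and $\hat y$ *consistent* if $q_v=\hat q_v$ implies $p_v=\hat p_v$ for every $v$.

The asynchronous algorithm generates master states $(M(k),y(k))$, $k=1,2,\ldots$. Iteration $k$ is a generic iteration on the state of some time $\tau_k\le k$. It yields a vector $\hat y(k)$ and a path $P_k$. As in [BeC93a], it is *compatible* if $P_k$ is augmenting for $M(k)$. In that case we set

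$$M(k+1)=M(k)\oplus P_k,\qquad y(k+1)=y(k)\vee\hat y(k).\tag{8}$$

Otherwise the state is unchanged. The algorithm stops when $M(k)$ is perfect. The test and the update take $O(n)$ time. We prove in Section 3 that all master states are regular, so that the algorithm is well defined.

**The Assignment Problem**

In a bipartite graph there are no blossoms. Give share one to the persons and share zero to the objects. Then only persons can be roots, and by Eq. (3) their floors impose no restriction. For each object we have $q_j=p_j-p_j(1)$, so Eq. (7) selects the larger price. This is the algorithm of [BeC93a] in its shortest path form.

That paper also permits price rises not generated by a tree. Any finite execution using them can be reproduced as follows. For each iteration ending with object prices $\hat p$, add a person with a large initial price and benefit $\hat p_j$ for each original object $j$, together with a private object of benefit and price zero. Lowering this person's price to zero is attainable, because $\hat p$ satisfies CS. It makes the object prices at least $\hat p$ by condition (a), and at most $\hat p$ by (F1) and Eq. (3).

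**Two Examples**

The first example shows that a common share $\theta\in(1/2,1]$ is too large, whatever rule is used to merge prices. Let $\lambda=1/\theta-1$ and $0<\epsilon<1-\lambda$. Take four free nodes with zero prices and

$$a_{12}=a_{34}=-1,\quad a_{13}=-1-\epsilon,\quad a_{24}=-\lambda,\quad a_{14}=a_{23}=-2.$$

Lowering nodes 1 and 2 to their floors $-\theta$ and $-\theta\lambda$ makes edge $12$ tight. A second iteration on the same state does this for edge $34$. Both are compatible, and they give benefit $-2$, which is less than $a_{13}+a_{24}$. For $\theta=1$ these are ordinary single-tree iterations.

The second example shows why we use travel rather than net change. Let nodes 1 and 2 be free, let $34$ and $56$ be matched, and let the other edges be $13,23,45,46$. All prices and benefits are zero, except that $a_{46}=-2$. Lowering node 1 by one gives $(p_3,p_4,p_5,p_6)=(1,-1,1,-1)$. Lowering node 2 by two instead gives $(2,-2,0,-2)$, since $p_5$ rises and then falls in the blossom $\{4,5,6\}$. Keeping the larger net changes gives $(2,-2,1,-2)$, which violates CS because $\{4,6\}$ would have to be a blossom. Equation (7) correctly selects $p_5=0$.

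## 3. VALIDITY OF THE ASYNCHRONOUS ALGORITHM

The proof has two parts. Lemmas 1–3 show that two runs from the same state can be merged. Lemmas 4–6 carry a delayed run past the augmentations made in the meantime.

For the first part, fix a pair $(M,p)$ satisfying CS, and call its blossoms *original*. Given prices $x$ of the free nodes, the *ceiling* of a node $v$ is

$$c_v(x)=\min\{x_u-g(Q)\mid Q\text{ is an even path from a free node }u\text{ to }v\},$$

or $+\infty$ if there is no such path. By Eq. (3), no price ever exceeds its current ceiling. Ceilings do not increase during a run, and for coordinatewise minima we have

$$c_v\big(\min\{x^1,x^2\}\big)=\min\{c_v(x^1),c_v(x^2)\}.\tag{9}$$

We say that $v$ has *turned* once it has been outer in a step of the run. Until then, its *level* is its current price minus $p_v$.

For a fixed node $v$ and $t\ge0$, let $B(t)$ be the largest original blossom that contains $v$ and has $Z_B>2t$. If there is none, let $B(t)=\{v\}$. Let $b(t)$ be the base of $B(t)$. If $b(t)$ is matched, let $w(t)$ be its mate and put

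$$\alpha(t)=a_{b(t)w(t)}-p_{b(t)}-t.$$

The set $B(t)$ is constant on each of finitely many intervals, closed on the left and open on the right, that partition $[0,\infty)$.

**Lemma 1:** In a run from $(M,p)$ with target $x$, the following hold for every node $v$.

(a) After $v$ has turned, its price equals its current ceiling and it is never inner.

(b) Suppose that at some moment $v$ has not turned and has level $t$. Then its cell is $B(t)$, all nodes of $B(t)$ have so far received the same labels as $v$, and the blossoms meeting $B(t)$ are the original blossoms contained in $B(t)$. If $w(t)$ exists, its price is $\alpha(t)$. For $0\le s<t$, the node $w(s)$ exists, has turned, and has price less than $\alpha(s)$.

(c) The final price of $v$, and whether $v$ has turned, depend only on $x$.

**Proof:** (a) After a step in which $v$ is outer, it is at its ceiling by (F1). A node at its ceiling cannot be inner in the next step, since its ceiling cannot increase. If it is unlabeled, it stays at its ceiling, since the ceiling cannot fall below its price.

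(b) Until $v$ turns, no new blossom contains its cell. Each step either leaves the cell unlabeled, or raises all its prices by $\gamma$ and, if it is a blossom, lowers its $z$ by $2\gamma$. This gives the assertions about $B(t)$ by induction. The edge $b(t)w(t)$ is tight and lies in no blossom, so $w(t)$ has price $\alpha(t)$.

For $s<t$, consider the step that took the level from at most $s$ to some $s'>s$. In it, $B(s)$ was inner, so $w(s)$ existed and was outer. Its price after the step was $\alpha(s)-(s'-s)$, and by (a) this price has not increased.

(c) Let $h$ be the least $t\ge0$ such that either $w(t)$ does not exist or $c_{w(t)}(x)\ge\alpha(t)$. There is a least such number, because $\alpha$ has slope $-1$ on each of the intervals above on which it is defined.

Suppose that $v$ has not turned and has level $t$. By (a) and (b), $c_{w(s)}(x)<\alpha(s)$ for all $s<t$, so $t\le h$. If $v$ never turns, then by (b) its final level satisfies the condition defining $h$. Its final price is then $p_v+h\le c_v(x)$. If $v$ turns, it does so at a level at most $h$, and its final price is $c_v(x)<p_v+h$. Since $h$ and $c_v(x)$ depend only on $x$, the result follows. **Q.E.D.**

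If a run with target $x$ gives $v$ the final price $p'_v$, we define the *position* of $v$ by

$$\pi_v(x)=\begin{cases}(0,p'_v)&\text{if }v\text{ has not turned},\\ (1,-p'_v)&\text{if }v\text{ has turned}.\end{cases}$$

Positions are ordered lexicographically. By Lemma 1 they are well defined, and the position of $v$ increases strictly in each step that labels $v$ and is unchanged in the others. The next lemma is the main point of the analysis. It says that two searches together move no node farther than one of them does alone.

**Lemma 2:** Let $x^1$ and $x^2$ be targets of runs from $(M,p)$, and assume that $x=\min\{x^1,x^2\}$ is attainable. Then for every node $v$,

$$\pi_v(x)=\max\{\pi_v(x^1),\pi_v(x^2)\}.$$

**Proof:** Each run can be continued to $x$, so $\pi_v(x)$ is at least the maximum. Suppose it is larger. Then both continuations label $v$. We distinguish two cases.

(1) *At $x$, the node $v$ has turned.* In the continuation from $x^i$, the last step labeling $v$ labels it outer. Its price is at most $c_v(x^i)$ before this step, and is $c_v(x)$ afterwards. Thus $c_v(x)<c_v(x^i)$ for $i=1,2$, contrary to Eq. (9).

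(2) *At $x$, the node $v$ has not turned.* Let $t_i$ be its level at $x^i$, where by symmetry $t_1\le t_2$. Consider the first step labeling $v$ in the continuation from $x^2$, and let $p'$ be the prices after this step. The node $w(t_2)$ is outer in it. Let $s$ be the least number in $[t_1,t_2]$ for which $w(s)$ is labeled in this step, and write $b=b(s)$ and $w=w(s)$. By Lemma 1(a) and (b), $w$ is outer and $p'_w<\alpha(s)$.

Let $u$ be the root of the tree containing $w$. Since $x_u\le p'_u<x^2_u$, we have $x_u=x^1_u$, and so $p'_u\ge x^1_u$. The path from $u$ to $w$ given by (F1) ends with the matched edge $bw$. Let $Q$ be this path without its last edge, and let $p^1$ be the final prices of the run with target $x^1$. Since $b\in B(s)\subseteq B(t_1)$, Lemma 1(b) gives $p^1_b=p_b+t_1$. Hence

$$g(Q)=p'_u-p'_w+a_{bw}>x^1_u+p_b+s\ge p^1_u+p^1_b.\tag{10}$$

Apply Eq. (2), with prices $p^1$, to $N=M\oplus Q$. The degrees in $N$ exceed those in $M$ by one at $u$ and at $b$, and agree with them elsewhere. By Eq. (10), some blossom $B$ of $p^1$ has $|N[B]|\ge(|B|+1)/2$. In $N$, the node $b$ has degree two and all others have degree at most one. It follows that $b\in B$ and that no edge of $N$ leaves $B$. In particular $w\in B$.

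By Lemma 1(b), $B$ is an original blossom contained in $B(t_1)$. It contains $b\in B(s)$ and $w\notin B(s)$, so by laminarity it properly contains $B(s)$. Therefore $B=B(s')$ for some $s'$ with $t_1\le s'<s$. The matched edge $b(s')w(s')$ exists because $s'<t_2$, and it leaves $B$. It is thus not in $N$, so it lies on $Q$. Then $w(s')$ is labeled, contrary to the choice of $s$. **Q.E.D.**

Positions refer to the start of a particular run. We now replace them by travels, which can be compared across iterations.

**Lemma 3:** Let two runs from $(M,y)$ end with vectors $y^1$ and $y^2$, and assume that the minimum $x$ of their targets is attainable. Then $y^1$ and $y^2$ are consistent, and the first run can be continued to a run that has target $x$ and ends with $y^1\vee y^2$.

**Proof:** Fix $v$, and consider all runs with targets at least $x$. Lemma 2 applies to any two of them. We claim that if $v$ turns at level $t$ in one of these runs, then it rises above level $t$ in none.

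Suppose otherwise, and let $\epsilon>0$ be small. Stop the former run at the step in which $v$ turns, reducing the size of that step to $\epsilon$. Stop the latter, again shortening a step, when $v$ has level $t+2\epsilon$, where $B(t+2\epsilon)=B(t)$. Both targets are still at least $x$. By Lemma 1(b), in the latter run $b(t)$ has not turned, while $w(t)$ has turned and has price $\alpha(t)-2\epsilon$. In the former, $b(t)$ has turned and $w(t)$ has price at least $\alpha(t)-\epsilon$.

So $b(t)$ has the larger position in the former run, and $w(t)$ in the latter. Continue the former run to the minimum of the two targets. By Lemma 2, the continuation labels $w(t)$ but never $b(t)$. This is impossible, because these nodes are matched to each other. The claim is proved.

Thus all the runs in which $v$ turns do so at a common level $t$, and no run takes $v$ higher. (If there are no such runs, put $t=\infty$.) A run with final price $p'_v$ increases $q_v$ by $p'_v-p_v\le t$ if $v$ has not turned, and by $2t-(p'_v-p_v)>t$ if it has. Hence the final travel is a strictly increasing function of the position. Since the position determines the price, both assertions follow from Lemma 2. **Q.E.D.**

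We turn to the effect of an augmentation. Part (b) of the next lemma is a form of Edmonds' observation that augmenting paths avoid Hungarian trees.

**Lemma 4:** Let $(M,p)$ satisfy CS and let $P$ be a tight path. Then:

(a) The image of $P$ in the cell graph $H$ is an augmenting path.

(b) Every run from $(M,p)$ leaves the nodes of $P$ unlabeled, and is also a run from $(M\oplus P,p)$.

**Proof:** (a) The matching $N=M\oplus P$ satisfies CS with the same blossoms. Hence $M$ and $N$ both induce matchings of $H$, whose symmetric difference is the image of $P$. This image is connected, and the two cells containing the ends of $P$ have degree one in it. It is therefore an augmenting path.

(b) Suppose the first step has $\rho$ trees and $\sigma$ inner sets, and hence $\rho+\sigma$ outer sets. Each outer set has odd size and the edges of $N$ are tight. So each outer set either contains a node that is free in $N$, or sends an edge of $N$ to an inner set. Only the $\rho$ top sets can do the former, and each inner set receives at most one edge of $N$.

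It follows that all roots are free in $N$, and that every inner set is joined by $N$ to an outer set. Thus the ends of $P$ are unlabeled, and no edge of $M$ or $N$ joins a labeled node to an unlabeled one. All of $P$ is therefore unlabeled. The step is then also a step for $N$, and $P$ remains tight, so the argument can be repeated. **Q.E.D.**

**Lemma 5:** If a generic iteration on a regular state $(M,y)$ augments along $P$, then $f_u(M\oplus P)\le f_u(M)$ for every node $u$ that remains free. In particular, the resulting state is regular.

**Proof:** Let $i$ and $j$ be the ends of $P$. Since $P$ becomes tight in an admissible run, equality holds for it in Eq. (6). So $P$ is shortest at each end with positive share.

We may assume that $\theta_u>0$. Let $P'$ be an augmenting path for $M\oplus P$ from $u$ to some $w$. The symmetric difference of $M$ and $M\oplus P\oplus P'$ consists of alternating cycles and two augmenting paths $P_1,P_2$ for $M$, whose ends are $i,j,u,w$. Let $P_1$ be the one with end $u$. By Eq. (2) the cycles have nonpositive gain, so

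$$\ell(P_1)+\ell(P_2)\le\ell(P)+\ell(P').\tag{11}$$

The paths $P_2$ and $P$ have a common end with positive share. This is clear if $P_2$ joins $i$ and $j$. Otherwise $P_1$ joins $u$ to one of them, say $i$, and $P_2$ has the end $j$, with $\theta_j=1-\theta_i=\theta_u>0$. Hence $\ell(P_2)\ge\ell(P)$, and Eq. (11) gives $\ell(P')\ge\ell(P_1)\ge d_u(M)$. Thus the distance of $u$ does not decrease. **Q.E.D.**

**Lemma 6:** Let $(M^0,y^0),\ldots,(M^r,y^r)$ be regular states, each obtained from its predecessor by a generic iteration. Let another generic iteration on $(M^0,y^0)$ yield $\hat y$ and the path $P$. Then $y^r$ and $\hat y$ are consistent. If $P$ is augmenting for $M^r$, then $(M^r\oplus P,\ y^r\vee\hat y)$ is the result of a generic iteration on $(M^r,y^r)$.

**Proof:** We show by induction on $t$ that $y^t$ and $\hat y$ are consistent, and that some admissible run from $(M^t,y^t)$ ends with $y^t\vee\hat y$. For $t=0$, use the run that produced $\hat y$.

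Assume the assertion for some $t<r$. There are then two admissible runs from $(M^t,y^t)$, ending with $y^{t+1}$ and $y^t\vee\hat y$. The minimum of their targets is at least $f(M^t)$, and so is attainable by Eq. (6). By Lemma 3, the two vectors are consistent, and there is an admissible run from $(M^t,y^{t+1})$ to

$$y^{t+1}\vee(y^t\vee\hat y)=y^{t+1}\vee\hat y,$$

where the equality holds because $q^{t+1}\ge q^t$. The path that changes $M^t$ into $M^{t+1}$ is tight at the prices $p^{t+1}$. By Lemma 4(b), this run is therefore also a run from $(M^{t+1},y^{t+1})$, and by Lemma 5 it is still admissible. If $q^{t+1}_v=\hat q_v$, then $q^t_v\le\hat q_v$, so $(y^t\vee\hat y)_v=\hat y_v$ by the induction hypothesis. Hence $p^{t+1}_v=\hat p_v$, which completes the induction.

Now let $P$ be augmenting for $M^r$, with ends $i$ and $j$. These nodes have been free throughout, and a step leaves the sum of the price and the travel of a free node unchanged. Their merged prices are thus at most $\hat p_i$ and $\hat p_j$. Since $g(P)=\hat p_i+\hat p_j$, Eq. (3) shows that $P$ is tight at the merged prices. **Q.E.D.**

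We can now state the main results.

**Proposition 1:** For any delays $\tau_k\le k$, every master state of the asynchronous algorithm is regular, and in particular satisfies CS. If iteration $k$ is compatible, then $(M(k+1),y(k+1))$ is the result of a generic iteration on $(M(k),y(k))$.

**Proof:** Assume that the states up to time $k$ are regular and that the second assertion holds for the iterations before $k$. After repetitions are omitted, the states from time $\tau_k$ to time $k$ form a sequence as in Lemma 6. If iteration $k$ is compatible, that lemma gives the second assertion and Lemma 5 gives regularity. Otherwise the state does not change. **Q.E.D.**

Termination now follows as in [BeC93a].

**Proposition 2:** If $\tau_k\to\infty$, the asynchronous algorithm stops with a perfect matching of maximum benefit.

**Proof:** At most $n/2$ iterations are compatible. If the algorithm never stopped, the state would be constant from some time on. An iteration with $\tau_k$ beyond this time would be compatible, which is a contradiction. The final matching is perfect and satisfies CS, so it is optimal by Eq. (2). **Q.E.D.**

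## 4. IMPLEMENTATIONS

Rejected augmentations are a noticeable overhead in the experiments of [BeC93a], and so is waiting for the master copy. In this section we choose the paths so that both can be avoided. The results hold for every choice of shares, including the one used for the assignment problem.

**Augmentation Between Mutually Nearest Nodes**

The *key* of an augmenting path $P$ with ends $u$ and $w$ is $\kappa(P)=(\ell(P),u+w)$. Keys are added coordinatewise and ordered lexicographically. All paths of minimum key at a free node $u$ have the same other end, the *partner* of $u$. It is the lowest numbered of the free nodes nearest to $u$.

A path is *reciprocal* if it has minimum key at both ends. A path of least key overall is reciprocal, so one exists unless the matching is perfect. A *reciprocal iteration* lowers the two ends of such a path to their floors and augments along it. It is a generic iteration, and it changes no other free price.

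**Lemma 7:** Let $(M,y)$ be regular and let $P$ be reciprocal, with ends $i$ and $j$.

(a) If neither the free node $u$ nor its partner is an end of $P$, then $u$ has the same minimum key and the same partner under $M\oplus P$ as under $M$.

(b) A reciprocal path with a different pair of ends has no node in common with $P$, and is reciprocal for $M\oplus P$.

**Proof:** (a) Let $P'$ be augmenting for $M\oplus P$ with end $u$, and form $P_1$ and $P_2$ as in Lemma 5. Equation (11) holds for keys as well as lengths, since both sides involve the same four ends. The path $P_2$ shares an end with $P$, so $\kappa(P_2)\ge\kappa(P)$ and $\kappa(P')\ge\kappa(P_1)$. Thus the minimum key at $u$ does not decrease.

For the converse, let $R$ be a path of minimum key from $u$ to its partner $w$ under $M$. Put $N=M\oplus P$ and $N'=M\oplus R$. The component $R'$ of $N\oplus N'$ containing $u$ is a path to $i$, $j$, or $w$. The matchings $N\oplus R'$ and $N'\oplus R'$ have the same total benefit as $N$ and $N'$.

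Suppose $R'$ ends at $i$. Besides the nodes covered by $M$, these two matchings then cover $\{u,j\}$ and $\{i,w\}$, respectively. Comparing each with $M$ and discarding cycles, we get augmenting paths $R_1$ from $u$ to $j$ and $R_2$ from $i$ to $w$, with

$$\kappa(R_1)+\kappa(R_2)\le\kappa(R)+\kappa(P).$$

This is impossible, since uniqueness of partners gives $\kappa(R_1)>\kappa(R)$ and $\kappa(R_2)>\kappa(P)$. The end $j$ is excluded in the same way.

So $R'$ ends at $w$ and is augmenting for $N$, and $N'\oplus R'$ covers the same nodes as $M$. The gain of $R'$ is

$$a(N')-a(N'\oplus R')\ge a(N')-a(M)=g(R).$$

Hence $\kappa(R')\le\kappa(R)$. The minimum key is therefore unchanged, and it determines the partner.

(b) Since partners are unique, the two paths have four distinct ends. Lower all four to their floors, so that both paths are tight. Among the ends with share less than one, let $w$ be the lowest numbered.

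Suppose the paths meet. By Lemma 4(a), their images in $H$ are augmenting paths with four distinct end cells and a common interior cell. Follow the image that starts at $w$ until it first meets the other image. It arrives by an unmatched edge, since the matched edge at a common cell belongs to both images. Continue along the other image, beginning with that matched edge. By (F2), we obtain a tight path from $w$ to an end $u$ of the other path.

Equality holds for this path in Eq. (6), and $\theta_u=1-\theta_w>0$, so it is shortest at $u$. The partner of $u$ is not $w$, and so has a lower number than $w$. But this partner is one of the four ends, and its share is $1-\theta_u<1$. This contradicts the choice of $w$.

The paths are thus disjoint. The second one remains augmenting for $M\oplus P$ with the same key, and by (a) it remains reciprocal. **Q.E.D.**

**Proposition 3:** Suppose that all iterations of the asynchronous algorithm are reciprocal. Then $P_k$ is reciprocal for $M(k)$, and in particular iteration $k$ is compatible, unless an earlier compatible iteration had the same two ends.

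**Proof:** Use induction on $k$. Every path applied between times $\tau_k$ and $k$ had free ends when it was applied, and so was reciprocal at that time by the induction hypothesis. If none has the same pair of ends as $P_k$, apply Lemma 7(b) to each in turn. **Q.E.D.**

**An Algorithm Without a Master Copy**

Duplicates are excluded if each pair of ends is entrusted to one processor. Assign each node to a processor, its *owner*. Every processor keeps a local state, initially $(M(1),y(1))$, and counters $\mu_v$, initially zero. It performs the following actions one at a time, in any order.

(1) It carries out a reciprocal iteration on its local state, along a path whose lower numbered end it owns. It adds one to $\mu_v$ for each node $v$ of the path.

(2) It sends a copy of its state and counters to another processor.

(3) On receiving $(M',y',\mu')$, it replaces $y$ by $y\vee y'$. For every $v$ with $\mu'_v>\mu_v$, it adopts the counter $\mu'_v$ and the mate of $v$ in $M'$.

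Action (3) involves no acceptance test. The *history* of a local state is the set of iterations from which it derives: action (1) adds an iteration, and action (3) forms a union.

**Proposition 4:** Under arbitrary delay, loss, duplication, and reordering of messages, every local state is regular, and the processors together perform at most $n/2-|M(1)|$ iterations. Assume further that each iteration eventually enters the history of every processor, and that no processor remains forever in a state in which action (1) is available to it. Then all processors reach the same optimal perfect matching, after exactly $n/2-|M(1)|$ iterations in total.

**Proof:** For an iteration $o$, let $P_o$ be its path, $\hat y^o$ its result, and $J(o)$ the history of the state on which it is performed. Call a finite set $I$ of iterations *closed* if $J(o)\subseteq I$ for all $o\in I$. Histories are closed. We prove by induction on $|I|$ that each closed set has a regular state $\Sigma(I)$ with the following properties.

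(i) Its matching is the symmetric difference of $M(1)$ and all $P_o$, $o\in I$. For each $v$, the entries of largest travel among $y_v(1)$ and the $\hat y^o_v$, $o\in I$, all equal its entry $y_v$.

(ii) If $o\in I$ and $I\setminus\{o\}$ is closed, then $P_o$ is reciprocal for $\Sigma(I\setminus\{o\})$, and $\Sigma(I)$ results from that state by a generic iteration along $P_o$.

(iii) If the paths of distinct $o,o'\in I$ meet, then $o\in J(o')$ or $o'\in J(o)$.

(iv) Every local state with history $I$ equals $\Sigma(I)$, and its counter $\mu_v$ is the number of paths $P_o$, $o\in I$, that contain $v$.

For empty $I$, take the starting state. Otherwise take any $o\in I$ such that $I\setminus\{o\}$ is closed; the latest iteration of $I$ is one. Add the other elements of $I\setminus\{o\}$ to $J(o)$ in chronological order. This gives a chain of closed sets. By (ii), their states follow one another by generic iterations along reciprocal paths, and by (iv), $o$ was performed on the first of them.

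An added iteration $o'$ satisfies neither $o'\in J(o)$ nor $o\in J(o')$. It was therefore performed by a different processor from $o$, and has a different pair of ends. By Lemma 7(b), $P_o$ is disjoint from all the added paths and is reciprocal for $\Sigma(I\setminus\{o\})$. Together with the induction hypothesis, this proves (iii). Lemmas 5 and 6 now give a regular state satisfying (i), obtained from $\Sigma(I\setminus\{o\})$ by a generic iteration along $P_o$. Since (i) determines the state, it does not depend on the choice of $o$, and (ii) follows.

For (iv), consider the local states with history $I$ in order of creation. One created by action (1) is correct by the construction just given. One created by action (3) combines earlier, correct states with histories $I'$ and $I''$, where $I'\cup I''=I$. Its vector $y$ is correct by (i). By (iii), the iterations of $I$ whose paths contain $v$ are linearly ordered, and $I'$ and $I''$ contain initial segments of this order. The history with the larger counter, or both in case of a tie, contains all of them. It therefore supplies the correct mate and counter of $v$. The induction is complete.

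The set $I$ of all iterations performed up to any moment is closed, and by (ii) its matching has $|M(1)|+|I|$ edges. This gives the bound. Under the further assumptions, all processors eventually hold the state of the final set of iterations. If its matching were not perfect, it would have a reciprocal path, and some processor would perform another iteration. So it is perfect, and it is optimal by CS. **Q.E.D.**

**Finding Reciprocal Paths**

When all iterations are reciprocal, the free nodes retain their initial prices. The partner of $u$ can then be found by a *trial search* on a scratch copy. We lower $u$ until a tight path with end $u$ appears. This happens when its price has fallen by $d_u(M)$, and the tight paths from $u$ are then its shortest paths. By (F2) and Lemma 4(a), their other ends are found by one unweighted search in $H$.

The blossoms can be recovered by sorting the numbers $a_{uv}-p_u-p_v$, and their internal odd cycles by unweighted searches in the graphs of condition (c). One weighted search takes $O(m+n\log n)$ time [Gab18]. A trial search, or an iteration along a given reciprocal path, thus takes $O(m\log n)$ time.

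In the algorithm with a master copy, a processor can organize its trial searches as a nearest neighbor chain. It keeps a list $u_1,\ldots,u_r$ of distinct free nodes, in which $u_{s+1}$ is the partner of $u_s$. An empty list is restarted at any free node. The processor computes the partner of $u_r$ and appends it, unless it is $u_{r-1}$. In that case it submits the reciprocal iteration for this pair, takes a new copy of the master state, and deletes the matched nodes from its list.

**Proposition 5:** If all iterations are reciprocal, a processor following this rule performs at most $3n/2$ trial searches and $n/2$ iterations, whatever the timing of the other processors.

**Proof:** The minimum key at the partner of a node is at most the minimum key at that node, with equality only if the two are partners of each other. The partner relation therefore has no cycle of length three or more, and an appended node is not already on the list.

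By Proposition 3, the master matching changes only along reciprocal paths. If $u_s$ with $s<r$ is an end of such a path, the other end is $u_{s+1}$, whose partner is $u_s$, and so $s+1=r$. Nodes are thus deleted only from the end of the list, and the remaining links stay valid by Lemma 7(a).

A node leaves the list only when it is matched, so it is appended at most once. After a submission, both ends are matched in the master state by Proposition 3, so the processor makes at most $n/2$ submissions. Every trial search either appends a node or leads to a submission. **Q.E.D.**

Each processor therefore does $O(nm\log n)$ work under this rule. Different processors may still repeat one another's trial searches, and a state may have only one reciprocal pair, so the speedup will depend on the problem.
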